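# A UNIVERSAL QUADRATIC MODULE: THE CONVEX SETS DEFINED BY SOS REPRESENTATIONS OF UNBOUNDED DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract** Fix finitely many polynomial constraints and a finite-dimensional affine family of polynomials. The members of the family that have a sum of squares (SOS) representation with these constraints, of any degree, form a convex set. We determine which sets occur. They are exactly the convex hulls of countably many spectrahedral shadows defined over one finitely generated subfield of $\mathbb R$. For rational data, they are exactly the convex hulls of computable lists of rational shadows. A single Archimedean quadratic module with rational generators yields all of them, including every open convex set in every dimension. We also study the limits of Lasserre's relaxations without compactness. For each $k$, we construct one strictly feasible system of rational constraints for which every concave function $(0,1)^k\to[0,1]$ is the limit of the relaxation values along an affine family of linear objectives. A real number is the limit for some problem with rational data if and only if it is left computable.

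**Keywords:** Polynomial optimization, sums of squares, quadratic module, semidefinite programming relaxation, spectrahedral shadow, elimination method

## 1. Introduction

Many questions in optimization come down to certifying that a polynomial $f$ is nonnegative on a set $D(g):=\{x\mid g_1(x)\ge0,\dots,g_m(x)\ge0\}$. The usual certificate is an identity

$$f=\sigma_0+\sigma_1g_1+\cdots+\sigma_mg_m, \tag{1.1}$$

where each $\sigma_j$ is a sum of squares (SOS) of polynomials. The polynomials with such a representation form the *quadratic module* $M(g)$. Once the degrees are bounded, the search for (1.1) is a semidefinite programming (SDP) problem [10, 13]. Raising the bound gives Lasserre's hierarchy of relaxations for a polynomial optimization problem (POP).

However, (1.1) comes with no degree bound. Waki and Muramatsu [22], extending Kojima *et al.* [9], gave a method, called EEM, that discards monomials which cannot occur in the $\sigma_j$. They deduced that, under a sign condition on the largest monomials of the constraints, the hierarchy never improves on its first level [22, Theorem 5.2]. In their Example 5.3, it stays at $0$ although the optimal value is $1$. In such cases the unbounded search collapses to one SDP problem. This leads to two questions. What can (1.1) express when it does not collapse? What can the hierarchy converge to when it misses the optimal value?

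To state the first question precisely, we intersect $M(g)$ with a finite-dimensional affine family of polynomials, and call the resulting set of parameters a *section*. For modules with degree bounds, the stable modules of [12, 14], sections are spectrahedral shadows. Shadows form a proper subclass of the convex semialgebraic sets [18]. Archimedean modules have no degree bounds once $\dim D(g)\ge2$ [17], and Putinar's theorem [15] does not decide membership for polynomials with zeros on $D(g)$. In one variable, Augustin [2] proved that all sections are semialgebraic, and [19] gives membership algorithms. In several variables, Vargas [21] proved that deciding finite convergence of the hierarchy is NP-hard. We know of no earlier description of the sections in several variables.

Our first contribution is a complete description (Theorem 3.1). Every section is a countable union of shadows defined over one finitely generated field, and we show that this is the only restriction. Moreover, one Archimedean module with rational generators has all these sets as sections. With rational data, the only restriction is that an algorithm can list rational shadows whose convex hull is the set.

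Our second contribution concerns POPs. For each $k$, one strictly feasible system with an unbounded feasible region realizes every concave function $(0,1)^k\to[0,1]$ as the limit of Lasserre's bounds (Theorem 4.1). For rational data we characterize the possible limits (Corollary 4.2). Under the Archimedean condition the limit is the optimal value. There we show that the parameters for which convergence is finite can form any open convex subset of $(-1,1)^k$, again with fixed strictly feasible constraints (Theorem 4.3).

Theorem 3.1 is modeled on Higman's embedding theorem [7] and on the description of Diophantine sets [11]. Corollary 4.2 resembles the description of entropies in [8]. We also borrow three ideas. Encoding Diophantine equations by Euler operators goes back to [1, 6]. Expressing derivatives through unknowns that depend on separate sets of variables is familiar from counterexamples to Artin approximation [3]. Storing a set of integers in the digits of one real constant is standard in computation over the reals [4].

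Section 2 sets up the problem and gives two lemmas on SOS polynomials. Section 3 constructs the universal module, and Section 4 applies the construction to POPs. Section 5 relates the proofs to EEM, and Section 6 concludes. Some proofs are placed in the appendices.

### 1.1. Notation and symbols

Let $\mathbb N=\{0,1,\dots\}$. We write $X\succeq0$ if $X$ is symmetric positive semidefinite, $e_i$ for the unit vectors, and $\Sigma[x]$ for the SOS polynomials in $x$. The *preordering* $T(g)$ is the quadratic module generated by all products $g^\epsilon=\prod_jg_j^{\epsilon_j}$ with $\epsilon\in\{0,1\}^m$. The set $M_r(g)$ consists of the sums (1.1) whose terms have degree at most $2r$.

A module is *Archimedean* if it contains $R-\|x\|^2$ for some $R>0$. The tuple $g$ is *strictly feasible* if all $g_j$ are positive at some point. For vectors $v_1,\dots,v_J\in\mathbb R[\xi]^m$, we put
$$N(v):=\Sigma[\xi]\,v_1+\cdots+\Sigma[\xi]\,v_J .$$
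"Rational" means having rational coefficients, and "r.e." means recursively enumerable. We use three published results.

- **(P)** If $\beta=\frac14-\|x\|^2$ and $f>0$ on $\{\beta\ge0\}$, then $f\in M(\beta)$ [15].
- **(D)** For every r.e. set $S\subseteq\mathbb N^l$, there is an integer polynomial $P$ such that $S=\{\alpha\mid P(\alpha,\gamma)=0\text{ for some }\gamma\in\mathbb N^{l'}\}$ (Davis, Putnam, Robinson and Matiyasevich [11]).
- **(T)** Solvability over $\mathbb R$ of finite systems of rational polynomial equations and inequalities is decidable [20].

## 2. On Our Problem and Two Families of SOS Polynomials

### 2.1. Our problem

For polynomials $f_0,\dots,f_k$ and $y\in\mathbb R^k$, let $f_y:=f_0+y_1f_1+\cdots+y_kf_k$.

**Definition 2.1**

1. A *section* of $M(g)$ is a set $\{y\in\mathbb R^k\mid f_y\in M(g)\}$. It is a *rational section* if all $f_i$ and $g_j$ are rational. Sections of $T(g)$ are defined in the same way.
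2. A *shadow* defined over a field $K\subseteq\mathbb R$ is a set $\{y\mid A(y,\mu)\succeq0\text{ for some }\mu\}$, where the symmetric matrix $A$ is affine in $(y,\mu)$ with coefficients in $K$.
3. A set is *effective* if it is the convex hull of a sequence of shadows defined over $\mathbb Q$ whose matrices are listed by an algorithm.

We use item 3 also for subsets of $\mathbb R[x]^\nu$. Each shadow then lies in the coefficient space of the vectors of some bounded degree, and this degree may vary along the list.

**Lemma 2.2** *Every section is a countable union of shadows defined over one finitely generated field. Every rational section is effective.*

*Proof:* Using Gram matrices, the condition $f_y\in M_r(g)$ becomes a system of linear equations in $y$ and in positive semidefinite matrices. It defines a shadow over the field generated by the coefficients of the $f_i$ and $g_j$. For rational data, this system is computable from $r$. Take the union over $r$. The same argument applies to $T(g)$. $\square$

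### 2.2. Encoding many SDP cones in one SOS polynomial

For the converse of Lemma 2.2, we need arbitrarily many SDP constraints of arbitrary sizes, but we may use only a fixed number of variables. Four variables $s=(s_1,\dots,s_4)$ suffice.

**Lemma 2.3** *Let $\tau_0,\tau_1,\ldots\in\mathbb R[s_1,s_2]$, with only finitely many nonzero. Then $\sum_i\tau_i\,s_3^{2i}s_4^{2i^2}$ is SOS if and only if every $\tau_i$ is SOS.*

For $n\ge1$ and a symmetric $n\times n$ matrix $X$, define
$$\ell_i:=s_2-2is_1+i^2,\qquad h_i:=\prod_{1\le j\le n,\ j\ne i}\ell_j,\qquad \Phi(X):=\sum_{i,j=1}^nX_{ij}h_ih_j .$$

**Lemma 2.4** *$\Phi(X)$ is SOS if and only if $X\succeq0$.*

Both lemmas are proved in Appendix A. The next example shows how we use them.

**Example 2.5** Let $\sigma\in\mathbb R[s_3,s_4]$. The operator $(s_3\partial_{s_3})^2-2s_4\partial_{s_4}$ multiplies $s_3^as_4^b$ by $a^2-2b$. Hence its kernel consists of the polynomials $\sigma=\sum_i\lambda_is_3^{2i}s_4^{2i^2}$. By Lemma 2.3, such a $\sigma$ is SOS exactly when all $\lambda_i\ge0$.

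Therefore $y\in\operatorname{conv}\{(i,i^2)\mid i\in\mathbb N\}$ if and only if the kernel contains an SOS polynomial with $\sigma(1,1)=1$ and $\nabla\sigma(1,1)=2y$. One SOS constraint and one differential equation thus describe a set that is not semialgebraic.

## 3. A Universal Quadratic Module

**Theorem 3.1** *There is a finite tuple $g^\circ$ of rational polynomials with the following property. Let $g^*$ be $g^\circ$ together with the unit ball constraint in all its variables, so that $M(g^*)$ is Archimedean. For every $k$ and every $C\subseteq\mathbb R^k$, the following are equivalent.*

1. *$C$ is a section of $M(g)$ or of $T(g)$, for some finite tuple $g$ of real polynomials in any number of variables.*
2. *$C$ is the convex hull of countably many shadows defined over one finitely generated subfield of $\mathbb R$.*
3. *$C$ is a section of $M(g^*)$.*
4. *$C$ is a section of $T(g^\circ)$.*

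*The equivalences remain true if "section" is replaced by "rational section" and item 2 by "$C$ is effective".*

**Example 3.2**

1. Every open convex set is the convex hull of its rational points, so it is a section of $M(g^*)$. An example is $\{y_2>e^{y_1}\}$.
2. The closed set $\{y_2\ge e^{y_1}\}$ is not a section. Otherwise, by Lemma 2.2, one semialgebraic subset of it would have uncountably many boundary points on the graph of the exponential. This graph meets every algebraic curve in a countable set.
3. For every $J\subseteq\mathbb N$, the set $\operatorname{conv}\{(j,j^2)\mid j\in J\}$ is a section. By the theorem and (T), it is a rational section exactly when $J$ is r.e. In particular, Augustin's result [2] does not extend to several variables.
4. The condition on the field cannot be dropped. Let $t_1,t_2,\dots$ be algebraically independent. A shadow over $K$ inside $\operatorname{conv}\{(t_j,t_j^2)\}$ meets the parabola in a finite set, whose points are algebraic over $K$. So this convex hull is not a section.

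The proof has three parts. We first describe linear spaces by differential equations. We then replace the differential equations by SOS representations. Finally, we move all real constants into $f_0$.

### 3.1. Linear differential systems

**Proposition 3.3** *Let $U\subseteq\mathbb R[x]^p$ be the real span of a computable sequence of rational vectors. There is a finite homogeneous system of linear partial differential equations with rational polynomial coefficients, in variables $z\supseteq x$, whose polynomial solutions project onto $U$ in their first $p$ entries.*

The proof is in Appendix B. It is the only place where (D) is used.

### 3.2. From differential systems to SOS representations

**Proposition 3.4** *Let $C\subseteq\mathbb R[x]^\nu$ be effective. There are variables $\xi$, including $x$ and a further variable $t$, rational vectors $v_1,\dots,v_J\in\mathbb R[\xi]^m$, and $b\in\{0,1\}^{m-\nu}$ such that, for every $p\in\mathbb R[\xi]^\nu$,*
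$$(p,b)\in N(v)\iff p|_{t=1}\in C .$$

*Proof:* **Step 1.** We put the shadows in a normal form. Given a rational matrix $A(y,\mu)$ and an integer $R\ge1$, let $X(y,\mu)$ be the block diagonal matrix with blocks
$$A(y,\mu),\qquad R-\operatorname{tr}A(y,\mu),\qquad R\pm y_i,\qquad R\pm\mu_j .$$
Its trace is a positive constant. Let $L$ be the linear span of all the matrices $X(y,\mu)$. The elements of $L$ of trace one are exactly these matrices divided by that constant, and $y$ is a rational linear function $\Lambda$ of the normalized matrix. As $R$ grows, the conditions $X(y,\mu)\succeq0$ exhaust the given shadow.

Hence $C$ is the convex hull of a computable sequence of sets
$$P_i=\{\Lambda_i(X)\mid X\in L_i,\ X\succeq0,\ \operatorname{tr}X=1\}\qquad(i\in\mathbb N),$$
with rational subspaces $L_i$ and rational linear maps $\Lambda_i$.

**Step 2.** Let $U\subseteq\mathbb R[x,s]^{\nu+2}$ consist of the finite sums
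$$\sum_i\Bigl(\Phi(X_i)\,s_3^{2i}s_4^{2i^2},\ \operatorname{tr}X_i,\ \Lambda_i(X_i)\Bigr),\qquad X_i\in L_i .$$
By Lemmas 2.3 and 2.4, the first entry is SOS if and only if all $X_i\succeq0$. A positive semidefinite matrix of trace zero vanishes. Therefore
$$p\in C\iff(\sigma,1,p)\in U\text{ for some SOS polynomial }\sigma. \tag{3.1}$$

Rational bases of the $L_i$ give a computable spanning sequence of $U$. By Proposition 3.3, $U$ is the projection to the first $\nu+2$ entries of the polynomial solutions $u$ of a system
$$\sum_{|\alpha|\le d}E_\alpha(z)\,\frac{\partial^\alpha u}{\alpha!}=0, \tag{3.2}$$
where the $E_\alpha$ are rational polynomial matrices.

**Step 3.** Let $z'$ be a second copy of $z$, and let $\xi=(z,z',t)$. Let $I$ be the ideal generated by the differences $z_i'-z_i$, and put
$$\beta:=\tfrac14-\|z\|^2-t^2,\qquad\beta':=\tfrac14-\|z'\|^2-t^2 .$$
We take unknown vectors $u'$ and $u_\alpha$ $(|\alpha|\le d)$ over $\mathbb R[\xi]$, of the same length as $u$. We impose the following conditions in $\mathbb R[\xi]$.

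- (a) $1\pm u_{\alpha,i}\in M(\beta)$ and $1\pm u'_i\in M(\beta')$ for all $\alpha$ and $i$.
- (b) $u'\equiv\sum_{|\alpha|\le d}(z'-z)^\alpha u_\alpha$ modulo $I^{d+1}+(t-1)$.
- (c) $\sum_\alpha E_\alpha u_\alpha\equiv0$ modulo $t-1$.
- (d) Modulo $t-1$, the entry $u_{0,1}$ is congruent to an SOS polynomial, $u_{0,2}\equiv1$, and $(u_{0,3},\dots,u_{0,\nu+2})\equiv p$.

Each condition is a finite set of linear equations with rational polynomial coefficients, in unknowns that are either SOS or arbitrary. An arbitrary polynomial $h$ equals $\frac14(h+1)^2-\frac14(h-1)^2$. So, listing first the equations that contain $p$, we can write the whole system as $\sum_j\sigma_jv_j=(p,b)$ with SOS unknowns $\sigma_j$ and $b\in\{0,1\}^{m-\nu}$. It remains to show that (a)–(d) are solvable exactly when $p|_{t=1}\in C$.

Suppose that they are solvable. By (a), for each $(z,t)$ with $\beta\ge0$, the polynomial $z'\mapsto u_{\alpha,i}$ is bounded on the whole space, so it is constant. Its $z'$-derivatives thus vanish on an open set, and hence identically. So $u_\alpha$ does not involve $z'$. In the same way, $u'$ does not involve $z$.

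Now put $t=1$, and let $u(z)$ be $u'$ with $z'$ renamed $z$. By (b) and the uniqueness of Taylor coefficients, $u_\alpha|_{t=1}=\partial^\alpha u/\alpha!$. By (c), $u$ solves (3.2). Then (d) and (3.1) give $p|_{t=1}\in C$.

Conversely, let $p|_{t=1}\in C$, and choose a solution $u$ of (3.2) that witnesses (3.1). Set
$$u':=t^Nu(z'),\qquad u_\alpha:=t^N\partial^\alpha u(z)/\alpha! .$$
Conditions (b)–(d) hold for every $N$. We have $|t|\le\frac12$ on the ball $\{\beta\ge0\}$ in the $(z,t)$-space. So, for large $N$, all entries of the $u_\alpha$ have absolute value less than $1$ on this ball. The same holds for $u'$ on the ball $\{\beta'\ge0\}$ in the $(z',t)$-space. Then (P) gives (a). $\square$

The next lemma turns a system of equations into a single identity (1.1).

**Lemma 3.5** *Let $v_1,\dots,v_J,B\in\mathbb R[\xi]^m$, and let $w=(w_1,\dots,w_m)$ be new variables. Put*
$$g_j:=\langle v_j,w\rangle,\qquad f:=\langle B,w\rangle,\qquad g_0:=1-\|\xi\|^2-\|w\|^2 .$$
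*Then the conditions $B\in N(v)$, $f\in M(g_0,g_1,\dots,g_J)$ and $f\in T(g_1,\dots,g_J)$ are equivalent. This remains true if finitely many elements of the ideal $(w)^2$ are added to the generators.*

*Proof:* The first condition clearly implies the other two. Either of the other two gives
$$f\equiv\sigma+\sigma_0g_0+\sum_{j=1}^J\sigma_jg_j\pmod{(w)^2}$$
with SOS multipliers. At $w=0$, this reads $\sigma(\xi,0)+\sigma_0(\xi,0)(1-\|\xi\|^2)=0$. Both terms are nonnegative on the unit ball, so $\sigma(\xi,0)=\sigma_0(\xi,0)=0$ identically.

Since $\sigma$ and $\sigma_0$ are SOS, they lie in $(w)^2$. Comparing the terms linear in $w$ gives $B=\sum_j\sigma_j(\xi,0)v_j$. $\square$

### 3.3. Real parameters and the proof of Theorem 3.1

**Proposition 3.6**

1. *There is an effective set $C^*\subseteq\mathbb R[x_1]$ such that every $C$ satisfying item 2 of Theorem 3.1 equals $\{y\mid p_0+\sum_iy_ip_i\in C^*\}$ for some $p_0,\dots,p_k\in\mathbb R[x_1]$. If $C$ is effective, the $p_i$ can be chosen rational.*
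2. *For each $k$, there is an effective set $C_k^*\subseteq[-1,1]^{k+2}$ with the following property. For every set $Y$ of rational points of $[-1,1]^k$, there is $\theta\in[-1,1]$ such that*
$$\operatorname{conv}Y=\{y\mid(y,\theta,\theta^2)\in C_k^*\}.$$
*If $Y$ is r.e., then $\theta$ can be chosen rational.*

We prove this in Appendix C.

*Proof of Theorem 3.1:* Items 3 and 4 imply item 1, and item 1 implies item 2 by Lemma 2.2.

Apply Proposition 3.4 to $C^*$ with $\nu=1$, and put $g^\circ_j:=\langle v_j,w\rangle$. This tuple does not depend on $C$. Given $C$ as in item 2, take the $p_i$ from Proposition 3.6 and set
$$f_0:=\langle(p_0,b),w\rangle,\qquad f_i:=p_iw_1\quad(i=1,\dots,k).$$
By Lemma 3.5 and Proposition 3.4, each of the conditions $f_y\in M(g^*)$ and $f_y\in T(g^\circ)$ is equivalent to $p_0+\sum_iy_ip_i\in C^*$, that is, to $y\in C$. If $C$ is effective, all the data are rational. $\square$

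**Remark 3.7**

1. Finite dimensionality is not needed in the rational case. By Proposition 3.4, Lemma 3.5 and the proof of Lemma 2.2, a set $C\subseteq\mathbb R[x]$ is effective if and only if $C=\{p\in\mathbb R[x]\mid f_0+w_1p\in M(g)\}$ for some rational $f_0$ and $g$ in further variables that include $w_1$.
2. No universal module has strictly feasible generators. Suppose that $\{y_2>0\}\cup\{(0,0)\}$ is a section of $M(g)$. Then $f_1$ vanishes on $D(g)$, although $f_1\ne0$. So $D(g)$ has no interior. For bounded open sets, Theorem 4.3 below removes this degeneracy.

## 4. An Application to SDP Relaxations for POPs

For the POP $\inf\{f(x)\mid x\in D(g)\}$, Lasserre's bounds and their limit are
$$\rho_r(f):=\sup\{\rho\mid f-\rho\in M_r(g)\},\qquad\rho_\infty(f):=\lim_{r\to\infty}\rho_r(f)=\sup\{\rho\mid f-\rho\in M(g)\}.$$
The function $y\mapsto\rho_\infty(f_y)$ is concave wherever it is finite. The next theorem shows that, on an open cube, nothing more can be said about it.

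**Theorem 4.1** *For each $k\ge0$, there are a strictly feasible rational tuple $g$, with $D(g)$ unbounded, and rational linear forms $f_1,\dots,f_k$ with the following property. For every concave function $\varphi:(0,1)^k\to[0,1]$, there is a linear form $f_0$ such that*
$$\rho_\infty(f_y)=\varphi(y)\qquad\text{for all }y\in(0,1)^k .$$
*The form $f_0$ can be chosen rational if and only if the set of rational points $(\rho,y)$ with $y\in(0,1)^k$ and $\rho<\varphi(y)$ is r.e. The same statements hold with $T(g)$ in place of $M(g)$.*

A real number is *left computable* if the set of rationals below it is r.e.

**Corollary 4.2** *A real number is the limit of Lasserre's bounds for some POP with rational data if and only if it is left computable. The POP can be chosen strictly feasible, with an objective of degree one.*

*Proof:* Necessity follows from (T). For sufficiency, apply Theorem 4.1 with $k=0$ and add an integer to the objective. $\square$

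A finite optimal value of a rational POP is always algebraic. By contrast, its relaxations may converge to $\pi$, or to a number that no algorithm can approximate with guaranteed accuracy.

For Archimedean modules, $\rho_\infty(f)$ is the optimal value [10]. The remaining question there is whether some finite order attains it.

**Theorem 4.3** *For each $k\ge1$, there are a strictly feasible rational tuple $g$, with $M(g)$ Archimedean, and rational linear forms $f_1,\dots,f_k$ with the following property. For every open convex set $C\subseteq(-1,1)^k$, there is a linear form $f_0$ such that, for all $y\in[-1,1]^k$,*
$$\min_{D(g)}f_y=0,\qquad\text{and}\qquad\rho_r(f_y)=0\text{ for some }r\iff y\in C .$$

Both theorems rest on a strictly feasible version of Proposition 3.4.

**Lemma 4.4** *Let $C\subseteq[-1,1]^\nu$ be effective. Take $\xi,t,m,b$ from Proposition 3.4, let $t'$ be a new variable, and put $\kappa:=3m+1$. There are finitely many rational vectors $\tilde v_j\in\mathbb R[\xi,t']^{m+1}$, one of which is $e_{m+1}$, with the following properties.*

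1. *The last entry of every $\tilde v_j$ is positive at the origin.*
2. *If $p\in C$, then $(p,b,\kappa)\in N(\tilde v)$.*
3. *If $p\in\mathbb R[\xi,t']^\nu$ and $(p,b,\kappa)\in N(\tilde v)$, then $p|_{t=t'=1}\in C$.*

*Proof:* Let $\gamma:=\frac14-\|\xi\|^2-t'^2$. We take the vectors
$$(v_j,1),\qquad(\pm(t'-1)e_i,1)\quad(i=1,\dots,m),\qquad(0,1),\qquad(0,\gamma).$$
Item 1 is clear. For item 3, put $t'=1$, delete the last entry, and apply Proposition 3.4.

For item 2, write $B:=(p,b)=\sum_j\sigma_jv_j$, and note that $B\in[-1,1]^m$. Let
$$\psi:=1+t'+\cdots+t'^{\,2N-1},\qquad q_i^\pm:=\tfrac14(1\mp\psi B_i)^2 .$$
Since $q_i^+-q_i^-=-\psi B_i$ and $(t'-1)\psi=t'^{\,2N}-1$, we have
$$B=\sum_jt'^{\,2N}\sigma_jv_j+\sum_i(q_i^+-q_i^-)(t'-1)e_i .$$
Hence $(B,\omega)\in N(\tilde v)$, where
$$\omega:=t'^{\,2N}\sum_j\sigma_j+\tfrac12\sum_i(1+\psi^2B_i^2).$$
On $\{\gamma\ge0\}$, we have $|t'|\le\frac12$ and $|\psi|\le2$. So $\omega<1+\frac52m<\kappa$ there for large $N$. By (P), $\kappa-\omega\in M(\gamma)$. The last two vectors therefore supply $(0,\kappa-\omega)$. $\square$

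*Proof of Theorem 4.1:* Apply Lemma 4.4 to $C^*_{k+1}$, and write its points as $p=(\rho,y,p_{k+2},p_{k+3})$. With new variables $w=(w_2,\dots,w_{m+1})$, define
$$\bar g_j:=\sum_{i=2}^{m+1}\tilde v_{j,i}w_i,\qquad g_j:=\bar g_j-\tilde v_{j,1}.$$
At $(\xi,t')=0$ and $w_2=\cdots=w_m=0$, all $\bar g_j$ are positive when $w_{m+1}>0$, and all $g_j$ are positive when $w_{m+1}$ is large. Thus $g$ is strictly feasible and $D(g)$ is unbounded.

Given $\varphi$, let $Y$ be the set of rational points $(\rho,y)$ with $y\in(0,1)^k$ and $-1\le\rho<\varphi(y)$. By concavity, $\operatorname{conv}Y$ lies in $\{\rho<\varphi(y)\}$. Since $\varphi$ is continuous, the set $\{-1<\rho<\varphi(y)\}$ is open and convex, so it lies in $\operatorname{conv}Y$.

Take $\theta$ from Proposition 3.6. Put $B:=(\rho,y,\theta,\theta^2,b,\kappa)$ and $f_y:=\sum_{i\ge2}B_iw_i$. Then $f_i=w_{i+1}$ for $1\le i\le k$, and only $f_0$ depends on $\varphi$.

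If $(\rho,y)\in\operatorname{conv}Y$, item 2 of Lemma 4.4 gives $B=\sum_j\sigma_j\tilde v_j$. Hence $f_y-\rho=\sum_j\sigma_jg_j\in M(g)$. This proves $\rho_\infty(f_y)\ge\varphi(y)$.

Conversely, suppose that $f_y-\rho=\sum_\epsilon\sigma_\epsilon g^\epsilon\in T(g)$. Consider the nonzero terms of largest degree in $w$. Their leading parts in $w$ have the form $\bar\sigma_\epsilon\bar g^{\,\epsilon}$, with $\bar\sigma_\epsilon$ a nonzero SOS polynomial. The $\bar g_j$ are all positive on a nonempty open set, so these leading parts cannot cancel.

Hence every term has degree at most one in $w$. An SOS polynomial has even degree in $w$, so the identity reduces to
$$f_y-\rho=\sigma_0+\sum_j\sigma_jg_j,\qquad\sigma_0,\sigma_j\in\Sigma[\xi,t'].$$
Comparing coefficients in $w$ gives $(\rho+\sigma_0,y,\theta,\theta^2,b,\kappa)\in N(\tilde v)$. By item 3 of Lemma 4.4, $\sigma_0|_{t=t'=1}$ is a constant $c\ge0$, and $(\rho+c,y)\in\operatorname{conv}Y$. Thus $\rho<\varphi(y)$. This proves the formula for both $M(g)$ and $T(g)$.

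If the set in the theorem is r.e., then so is $Y$, and we can choose $\theta$, and hence $f_0$, rational. Conversely, let $f_0$ be rational. For rational $(\rho,y)$, we have $\rho<\varphi(y)$ if and only if $f_y-\rho'\in M_r(g)$ for some $r$ and some rational $\rho'>\rho$. This condition is r.e. by (T). $\square$

*Proof of Theorem 4.3:* Apply Lemma 4.4 to $C_k^*$. With $w=(w_1,\dots,w_{m+1})$, let $g$ consist of the polynomials
$$\langle\tilde v_j,w\rangle,\qquad1-\|\xi\|^2-t'^2-\|w\|^2,\qquad w_{m+1}^2-\sum_{i\le m}w_i^2 .$$
The module is Archimedean, and all generators are positive at $(\xi,t')=0$, $w=\frac12e_{m+1}$.

Choose $\theta$ by Proposition 3.6 for the set of rational points of $C$, and put $f_y:=\langle(y,\theta,\theta^2,b,\kappa),w\rangle$. On $D(g)$, we have $w_{m+1}\ge0$. For $y\in[-1,1]^k$, the last generator then gives $f_y\ge(\kappa-\sqrt m)\,w_{m+1}\ge0$. The origin is feasible, so the minimum is $0$. By Lemmas 3.5 and 4.4, $f_y\in M(g)$ if and only if $y\in C$.

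Finally, $M_r(g)$ is closed. Indeed, integrating (1.1) over a small ball on which all generators are positive bounds the Gram matrices in terms of $f$. Hence $\rho_r(f_y)=0$ if and only if $f_y\in M_r(g)$. $\square$

**Remark 4.5** Theorem 4.1 also holds for sums of squares on a real algebraic set. Let $\mathcal I$ be the ideal generated by the $\zeta_j^2-g_j$, with new variables $\zeta_j$. Modulo $\mathcal I$, every polynomial is uniquely $\sum_\epsilon a_\epsilon\zeta^\epsilon$, and the $\zeta$-free part of its square is $\sum_\epsilon a_\epsilon^2g^\epsilon$. So a polynomial without $\zeta$ is SOS modulo $\mathcal I$ exactly when it lies in $T(g)$. Over the open set where all $g_j>0$, every choice of signs of the $\zeta_j$ gives a real zero of $\mathcal I$. Hence $\mathcal I$ is the full vanishing ideal of its real zero set.

## 5. A Relationship between Our Construction and EEM

Three of our steps eliminate terms that cannot cancel, as EEM does.

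- Lemma 2.3 uses the vertices of a Newton polygon. This principle is due to Reznick [16] and underlies the method of [9].
- Lemma 3.5 eliminates from the lowest degree, and the ball constraint drops out. This is the mechanism of [22, Theorem 5.6].
- The proof of Theorem 4.1 eliminates from the highest degree, as in [22, Theorem 5.2] and [12].

In [22], the last two eliminations run through all variables, and they leave a single SDP problem. Here they run through $w$ only. They leave a linear system over $\Sigma[\xi]$ with no bound on the degree in $\xi$, and Proposition 3.4 shows that such systems describe every effective set.

## 6. Concluding Remarks

We have characterized the sections of finitely generated quadratic modules and preorderings, over both $\mathbb R$ and $\mathbb Q$, and shown that one Archimedean module contains them all. The same construction describes the possible limits of Lasserre's bounds.

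The results have limits. We have not estimated the number of variables or generators, which depends on the Diophantine representations in (D). The feasible regions of our preorderings are unbounded, so the theorems say nothing about preorderings of compact sets. By [2], one variable is not enough for universality. We leave open the least number of variables for which it holds.

## A. Proofs of Lemmas 2.3 and 2.4

*Proof of Lemma 2.3:* Sufficiency is clear. Suppose that the sum equals $\sum_jq_j^2$, and fix $i$ with $\tau_i\ne0$. Give $s_1,s_2,s_3,s_4$ the weights $0,0,2i,-1$. The monomial $s_3^{2j}s_4^{2j^2}$ has weight $2i^2-2(j-i)^2$. So the part of largest weight of the sum is $\tau_is_3^{2i}s_4^{2i^2}$.

Squares of real polynomials cannot cancel. Hence this part is the sum of the squares of the leading parts of those $q_j$ that have the largest weight. Putting $s_3=s_4=1$ shows that $\tau_i$ is SOS. $\square$

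*Proof of Lemma 2.4:* Sufficiency is clear. For necessity, we interpolate on a lattice of lines, as in Chung and Yao [5]. The lines $\ell_i=0$ and $\ell_j=0$ meet at $o_{ij}=((i+j)/2,\,ij)$, and no third line passes through this point. All of $h_1,\dots,h_n$ vanish at every $o_{ij}$.

Suppose that $\Phi(X)$ is SOS, and let $q$ be one of the squared polynomials. Then $\deg q\le n-1$, and $q$ vanishes at every $o_{ij}$. On the line $\ell_i=0$, the polynomial $h_i$ has degree $n-1$, and $q$ vanishes at its $n-1$ distinct zeros. So $q=c_ih_i$ on this line for some constant $c_i$.

The polynomial $q-\sum_ic_ih_i$ vanishes on $n$ lines and has degree at most $n-1$, so it is zero. Summing over the squares gives $\Phi(X)=\Phi(X')$ for some $X'\succeq0$.

It remains to show that $\Phi$ is injective. Let $\Phi(Z)=0$. Restriction to $\ell_i=0$ gives $Z_{ii}=0$. Dividing by $2\ell_1\cdots\ell_n$ then gives
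$$\sum_{i<j}Z_{ij}\prod_{l\ne i,j}\ell_l=0 .$$
Evaluation at $o_{ij}$ gives $Z_{ij}=0$. $\square$

## B. A Proof of Proposition 3.3

We may add variables and unknowns freely. The following three conditions can be expressed by equations of the permitted kind.

1. *An unknown $u$ does not involve a variable $\zeta_i$.* Use $\partial_{\zeta_i}u=0$.
2. *An unknown $v$ is obtained from $u$ by substituting rational numbers $c_i$ for some variables $\zeta_i$.* Require that $v$ not involve these variables and that $u-v=\sum_i(\zeta_i-c_i)q_i$, with new unknowns $q_i$.
3. *An unknown $u$ lies in $\operatorname{span}\{\zeta^\alpha\mid\alpha\in S\}$, for a given r.e. set $S$.* Take $P$ from (D), and a new unknown $\hat u$ that involves only $\zeta$ and new variables $\eta$. The operator $P(\zeta_1\partial_{\zeta_1},\dots,\eta_1\partial_{\eta_1},\dots)$ multiplies $\zeta^\alpha\eta^\gamma$ by $P(\alpha,\gamma)$. Require that it annihilate $\hat u$ and that $u=\hat u|_{\eta=(1,\dots,1)}$.

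Let $b_0,b_1,\dots$ be the given sequence, scaled to have integer coefficients. By repeating terms, and using two cancelling terms if $b_n=0$, we can compute expressions
$$b_n=\sum_{j=0}^{J_n-1}(-1)^{\epsilon(n,j)}x^{\alpha(n,j)}e_{i(n,j)},\qquad J_n\ge1,\quad\epsilon(n,j)\in\{0,1\}.$$

Introduce variables $a,c,e$. By applying item 3 to each entry, we can require an unknown vector $v$ to have the form
$$v=\sum_n\sum_{j<J_n}\lambda_{n,j}\,a^nc^je^{\epsilon(n,j)}x^{\alpha(n,j)}e_{i(n,j)},$$
where finitely many of the real numbers $\lambda_{n,j}$ are nonzero and they are otherwise arbitrary. Substitute $e=1$ and $x=(1,\dots,1)$, and add the entries. This gives $\bar v=\sum_{n,j}\lambda_{n,j}a^nc^j$.

Using item 3 again, require
$$(1-c)\,\bar v\in\operatorname{span}\{a^n,\ a^nc^{J_n}\mid n\in\mathbb N\}.$$
For $0<j<J_n$, the coefficient of $a^nc^j$ on the left is $\lambda_{n,j}-\lambda_{n,j-1}$. So the condition says exactly that $\lambda_{n,j}=\lambda_n$ does not depend on $j$.

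Finally, substituting $a=c=1$ and $e=-1$ in $v$ gives $\sum_n\lambda_nb_n$. We take this vector as the first $p$ unknowns. It ranges over all of $U$. $\square$

## C. A Proof of Proposition 3.6

The idea is to place the real parameters at points of a parabola. If a convex combination, with positive weights, of points of $\{(a,b)\mid b\ge a^2\}$ equals $(\theta,\theta^2)$, then all these points equal $(\theta,\theta^2)$. Consequently, for sets lying over this region,
$$\text{the fiber over }(\theta,\theta^2)\text{ of their convex hull is the convex hull of their fibers.} \tag{C.1}$$

**Selecting an index set.** We list pairs $(j,I)$, where $j\ge1$ and $I\subseteq[-1,1]$ is a closed rational interval. There are two kinds of pairs.

- For each $j$, we list $(j,[c,c+3^{-j}])$ for all $c=\sum_{i\le j}d_i3^{-i}$ with $d_i\in\{0,2\}$ and $d_j=2$.
- We list $(j,\{-1/n\})$ whenever the $n$-th Turing machine outputs $j$, for $n\ge1$.

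This list is computable. Say that $\theta$ *selects* $j$ if $\theta\in I$ for some listed pair $(j,I)$. The intervals of any one level of the Cantor set are disjoint. So, for any set $J$ of positive integers, the number $\sum_{j\in J}2\cdot3^{-j}$ selects exactly the elements of $J$. If the $n$-th machine enumerates $J$, then $-1/n$ also selects exactly $J$.

Let $G_I:=\{(a,b)\mid a\in I,\ a^2\le b\le1\}$. This is a shadow defined over $\mathbb Q$.

**Proof of item 2.** Enumerate the rational points of $[-1,1]^k$ as $Y_1,Y_2,\dots$. Let $C_k^*$ be the convex hull of the sets $\{Y_j\}\times G_I$ over all listed pairs. Choose $\theta$ that selects exactly the indices of the points of $Y$, and apply (C.1).

**Proof of item 1.** A *pattern* $P$ consists of numbers $k,q$ and a symmetric matrix $A(y,\mu)$ that is affine in $y\in\mathbb R^k$ and $\mu$, with coefficients in $\mathbb Z[\eta_1,\dots,\eta_q]$. Substituting $\theta\in\mathbb R^q$ for $\eta$ gives a shadow $P(\theta)$. Every shadow defined over $\mathbb Q(\theta)$ has this form, because we may multiply its matrix by the square of a common denominator.

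We next express multiplication by $\theta_i$ through rational matrix inequalities. For an integer $R\ge1$, consider the condition
$$R\begin{pmatrix}1&a_i\\a_i&b_i\end{pmatrix}\pm\begin{pmatrix}\lambda&\lambda'\\\lambda'&\lambda''\end{pmatrix}\succeq0\quad\text{for some }\lambda''. \tag{C.2}$$
Let $(a_i,b_i)=(\theta_i,\theta_i^2)$. The sum of the two matrices in (C.2) annihilates $(\theta_i,-1)$. Both are positive semidefinite, so each of them annihilates it. It follows that (C.2) is equivalent to $\lambda'=\theta_i\lambda$ and $|\lambda|\le R$.

Each term of $A$ is obtained from $1$, or from a coordinate of $(y,\mu)$, by finitely many multiplications by the $\eta_i$ and one by an integer. Introduce an auxiliary variable for each intermediate product, link it to the preceding one by (C.2), and add the constraints $b_i\ge a_i^2$. We obtain a shadow $P^R$ defined over $\mathbb Q$, in the coordinates $(y,a_1,b_1,\dots,a_q,b_q)$. It is computable from $P$ and $R$. The union over $R$ of its fibers over $(\theta_i,\theta_i^2)_{i\le q}$ is $P(\theta)$.

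Identify $\mathbb R[x_1]$ with the space of finitely supported vectors with coordinates $y_1,y_2,\dots$ and $a_0,b_0,a_1,b_1,\dots$. Enumerate all patterns as $P_1,P_2,\dots$. Let $C^*$ be the convex hull of the sets $P_j^R\times G_I$, over all $R$ and all listed pairs $(j,I)$. Here $G_I$ occupies the coordinates $(a_0,b_0)$, and all unused coordinates are zero. The set $C^*$ is effective.

Now let $C\subseteq\mathbb R^k$ satisfy item 2 of Theorem 3.1. Then
$$C=\operatorname{conv}\bigcup_{j\in J}P_j(\theta_1,\dots,\theta_q)$$
for some set $J$ of patterns with the same $k$ and $q$. Choose $\theta_0$ that selects exactly $J$, and put $\theta_i=0$ for $i>q$. Apply (C.1) to each pair of coordinates $(a_i,b_i)$. It shows that the fiber of $C^*$ over $(\theta_i,\theta_i^2)_{i\ge0}$ is $C$.

Let $p_0$ have the coordinates $(a_i,b_i)=(\theta_i,\theta_i^2)$ and $y=0$, and let $p_i$ be the unit vector of $y_i$. These polynomials have the required property. If $C$ is effective, we can take $q=0$ and $J$ r.e. Then $\theta_0$, and hence $p_0$, can be chosen rational. $\square$
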